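# A short proof of weak convergence for the inertial SP-forward–backward algorithm with linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yatakoat, Suantai and Hanjing proved that their inertial SP-forward–backward algorithm with linesearch converges weakly to a minimizer of the sum of two proper, lower semicontinuous, convex functions on a Hilbert space. It is assumed that a minimizer exists, one function has a uniformly continuous gradient, the inertial parameters are summable, and the relaxation and linesearch parameters lie in suitable ranges. We give a short, self-contained proof of this theorem. The key fact is that, for each $\varepsilon>0$, one fixed stepsize passes the linesearch test at every point whose forward–backward residual is at least $\varepsilon$. As a result, the proof never examines a rejected stepsize, never compares the steps produced by two stepsizes, and does not treat vanishing stepsizes as a separate case. The same argument shows that the linesearch terminates, and it also proves the companion theorem for Lipschitz gradients.

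**MSC:** 47H10; 47J25; 65K05; 90C25

**Keywords:** Convex minimization; Forward–backward algorithms; Linesearch; Uniform continuity; Weak convergence

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

We study the problem

$$\underset{x\in\mathcal H}{\text{minimize}}\ \ \Psi(x):=\psi_1(x)+\psi_2(x) \tag{1}$$

under the following standing assumptions:

- **(B1)** $\psi_1:\mathcal H\to\mathbb R$ and $\psi_2:\mathcal H\to\mathbb R\cup\{\infty\}$ are proper, lower semicontinuous and convex, and $\Omega:=\operatorname{Argmin}\Psi\neq\emptyset$.
- **(B2)** $\psi_1$ is differentiable, and $\nabla\psi_1$ is uniformly continuous on $\mathcal H$.

The *forward–backward operator* with stepsize $t>0$ is

$$T_tu:=\operatorname{prox}_{t\psi_2}\bigl(u-t\nabla\psi_1(u)\bigr).$$

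When $\nabla\psi_1$ is $L$-Lipschitz, the classical forward–backward method [5, 9] iterates $x_{n+1}=T_{c_n}x_n$ with $0<c_n<2/L$. To dispense with $L$, Bello Cruz and Nghia [3] selected the stepsize by the following rule, which goes back to Tseng [15].

> **Linesearch.** Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,1/2]$. Given $u\in\mathcal H$, let $c(u)$ be the first of the *trial stepsizes* $t=\sigma,\sigma\theta,\sigma\theta^2,\dots$ that passes the test
> $$t\,\|\nabla\psi_1(T_tu)-\nabla\psi_1(u)\|\le\delta\,\|T_tu-u\|. \tag{2}$$

In [3] the range is $\delta<1/2$. The endpoint causes no extra work here.

In 2022, Yatakoat, Suantai and Hanjing [16] combined forward–backward steps with an inertial term and the SP-iteration of Phuengrattana and Suantai [13]. Starting from $x_0,x_1\in\mathcal H$, their scheme computes, for $n\ge1$,

$$\begin{aligned}
u_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
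v_n&=(1-\beta_n)u_n+\beta_nT_{c_n^1}u_n,\\
y_n&=(1-\gamma_n)v_n+\gamma_nT_{c_n^2}v_n,\\
x_{n+1}&=(1-\theta_n)y_n+\theta_nT_{c_n^3}y_n,
\end{aligned}\tag{3}$$

where

- **(C1)** $\gamma_n,\theta_n\in[0,1]$ and $\beta_n\in[a,b]\subset(0,1)$;
- **(C2)** $\alpha_n\ge0$ and $\sum_{n=1}^\infty\alpha_n<\infty$.

Their main result [16, Theorem 4.2] states that $\{x_n\}$ converges weakly to a point of $\Omega$ when the three stepsizes come from the linesearch. They also treat prescribed stepsizes for a Lipschitz gradient [16, Theorem 3.1].

The difficulty with the linesearch is that the stepsizes may tend to zero. The proofs in [3, 16] deal with this in a separate case. They return to the last rejected stepsize, compare the rejected step with the accepted one through an inequality of Huang and Dong [7], and pass to the limit in the graph of the subdifferential. Salzo's more general analysis [14] also uses the rejected step and this comparison, as does the recent work [10] on a related method.

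Our proof uses none of these steps. We measure nonoptimality by the *residual*

$$r(u):=\inf_{0<t\le\sigma}\frac{\|u-T_tu\|}{t}. \tag{4}$$

If $r(u)\ge\varepsilon$, then the step with stepsize $\tau$ has length at least $\tau\varepsilon$. Over such distances a uniformly continuous map is Lipschitz, and for small $\tau$ its constant is at most $\delta/\tau$. So one fixed $\tau$ passes (2) on the whole set $\{r\ge\varepsilon\}$ (Lemma 4.1), and convergence follows exactly as for stepsizes bounded away from zero.

Several ingredients are known. That uniformly continuous maps are Lipschitz for large distances is classical [4, Proposition 1.11]. Stepsize bounds that depend on a tolerance occur in Nesterov's universal methods [11]. The closest precedent for Lemma 4.1 that we know is due to Johnstone and Eckstein [8, proof of Theorem 1]. They obtain such a bound for explicit forward steps in projective splitting, from an upper bound on the length of the step. Here the step is proximal, and we use only the lower bound on its length supplied by (4). Our contribution is this lemma and the shorter proof that it allows.

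## 2 Preliminaries

For $t>0$, the point $\operatorname{prox}_{t\psi_2}(x)$ is the unique minimizer of $t\psi_2+\frac12\|\cdot-x\|^2$. We use the following textbook facts [2].

- **(F1)** If $z=\operatorname{prox}_{t\psi_2}(x)$, then $\psi_2(z)\le\psi_2(p)+t^{-1}\langle x-z,z-p\rangle$ for all $p\in\mathcal H$. The map $\operatorname{prox}_{t\psi_2}$ is nonexpansive.
- **(F2)** $T_tp=p$ for all $p\in\Omega$ and $t>0$.
- **(F3)** A lower semicontinuous convex function is weakly lower semicontinuous.

We also use the identity

$$\|(1-\beta)x+\beta y\|^2=(1-\beta)\|x\|^2+\beta\|y\|^2-\beta(1-\beta)\|x-y\|^2. \tag{5}$$

The first lemma is the standard forward–backward estimate, computed as in [3, Proposition 4.1].

**Lemma 2.1** *Let $u\in\mathcal H$, $t>0$, $z=T_tu$ and $p\in\Omega$. Then*

$$0\le\Psi(z)-\Psi(p)\le\frac1t\langle u-z,z-p\rangle+\langle\nabla\psi_1(z)-\nabla\psi_1(u),z-u\rangle. \tag{6}$$

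*Proof* The left inequality holds because $p\in\Omega$. For the right one, add the following three inequalities, which come from (F1) and the convexity of $\psi_1$:

$$\begin{aligned}
\psi_2(z)&\le\psi_2(p)+\langle t^{-1}(u-z)-\nabla\psi_1(u),\,z-p\rangle,\\
\psi_1(u)&\le\psi_1(p)+\langle\nabla\psi_1(u),u-p\rangle,\\
\psi_1(z)&\le\psi_1(u)+\langle\nabla\psi_1(z),z-u\rangle. \qquad\square
\end{aligned}$$

**Lemma 2.2** *If $u_k\rightharpoonup x$ and $r(u_k)\to0$, then $x\in\Omega$.*

*Proof* Choose $t_k\in(0,\sigma]$ so that $z_k:=T_{t_k}u_k$ satisfies $\|u_k-z_k\|/t_k\to0$. Then $u_k-z_k\to0$, so $z_k\rightharpoonup x$ and, by (B2), $\nabla\psi_1(z_k)-\nabla\psi_1(u_k)\to0$. Since $\{z_k\}$ is bounded, (6) gives $\Psi(z_k)\to\min\Psi$. By (F3), $x\in\Omega$. $\square$

## 3 The SP-forward–backward splitting algorithm with given stepsizes

In this section we prove one convergence criterion that serves both theorems. Call a stepsize $t$ *safe at* $u$ if

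$$\|T_tu-p\|\le\|u-p\|\quad\text{for all }p\in\Omega.$$

**Proposition 3.1** *Assume* (B1), (B2), (C1) *and* (C2). *Let $\{x_n\}$ be generated by* (3) *with stepsizes in $(0,\sigma]$, and suppose that:*

(a) *$c_n^1,c_n^2,c_n^3$ are safe at $u_n,v_n,y_n$, respectively;*

(b) *for every $\varepsilon>0$ there is $\tau>0$ such that $c_n^1\ge\tau$ whenever $r(u_n)\ge\varepsilon$.*

*Then:*

(i) *$\|x_{n+1}-p\|\le\max\{\|x_1-p\|,\|x_2-p\|\}\prod_{j=1}^n(1+2\alpha_j)$ for all $p\in\Omega$ and $n\ge1$;*

(ii) *$\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* (i) Fix $p\in\Omega$, and put $d_n=\|x_n-p\|$ and $m_n=\max\{d_n,d_{n-1}\}$. Then $\|u_n-x_n\|\le2\alpha_nm_n$. By (a) and the convexity of the norm,

$$d_{n+1}\le\|y_n-p\|\le\|v_n-p\|\le\|u_n-p\|\le d_n+2\alpha_nm_n. \tag{7}$$

Hence

$$m_{n+1}\le d_n+2\alpha_nm_n\le(1+2\alpha_n)m_n. \tag{8}$$

Iterating (8) from $m_2$ gives (i).

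(ii) By (8), the sequence $m_n/\prod_{j<n}(1+2\alpha_j)$ is nonincreasing, and by (C2) the product converges. So $m_n$ has a finite limit $\ell$, and $\alpha_nm_n\to0$. Thus $u_n-x_n\to0$, and (8) gives $d_n\to\ell$. Every term of (7) therefore tends to $\ell$. By (5) and (a),

$$a(1-b)\|u_n-T_{c_n^1}u_n\|^2\le\|u_n-p\|^2-\|v_n-p\|^2\to0. \tag{9}$$

Let $\varepsilon>0$ and take $\tau$ from (b). If $r(u_n)\ge\varepsilon$, then

$$\|u_n-T_{c_n^1}u_n\|\ge c_n^1\,r(u_n)\ge\tau\varepsilon.$$

By (9), this happens for only finitely many $n$. So $r(u_n)\to0$. Since $u_n-x_n\to0$, Lemma 2.2 shows that every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$.

We finish with Opial's argument [12]. Let $x$ and $x'$ be two such cluster points. Both lie in $\Omega$, so

$$2\langle x_n,x-x'\rangle=\|x_n-x'\|^2-\|x_n-x\|^2+\|x\|^2-\|x'\|^2$$

converges. Taking the limit along the two subsequences gives $\langle x,x-x'\rangle=\langle x',x-x'\rangle$, that is, $x=x'$. Being bounded, $\{x_n\}$ converges weakly to this point. $\square$

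The bound in (i) is the one obtained in [16] from a lemma of Hanjing and Suantai [6]. We now apply the criterion to prescribed stepsizes.

> **Algorithm 1 (SP-FBS).** Run (3) with $c_n^1=c_n^2=c_n^3=c_n$, where $\{c_n\}$ is given.

**Theorem 3.2** *Assume* (B1), (C1) *and* (C2), *and let $\psi_1$ have an $L$-Lipschitz gradient. If $c_n\in(0,2/L)$ and $\inf_nc_n>0$, then the sequence generated by Algorithm 1 satisfies* (i) *and* (ii) *of Proposition 3.1.*

*Proof* Assumption (B2) holds, and we take $\sigma=2/L$. Let $x,y\in\mathcal H$ and $g=\nabla\psi_1(x)-\nabla\psi_1(y)$. The Baillon–Haddad theorem [2, Corollary 18.16] states that $\langle g,x-y\rangle\ge\|g\|^2/L$. Hence $\|x-y-tg\|\le\|x-y\|$ for $0<t<2/L$. By (F1), $T_t$ is then nonexpansive, so (a) follows from (F2). Condition (b) holds with $\tau=\inf_nc_n$. $\square$

**Remark 3.3** Theorem 3.2 contains [16, Theorem 3.1]. That result assumes $c_n\in(0,2/L)$ and $c_n\to c\in(0,2/L)$, which implies $\inf_nc_n>0$.

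## 4 The SP-forward–backward splitting algorithm with linesearch

We now choose the stepsizes by the linesearch. Theorem 3.2 is not used in this section.

> **Algorithm 2 (SP-FBSL).** Run (3) with $c_n^1=c(u_n)$, $c_n^2=c(v_n)$ and $c_n^3=c(y_n)$.

**Lemma 4.1** *Let $\varepsilon>0$. Using* (B2), *choose a trial stepsize $\tau$ so small that*

$$\|x-y\|\le\tau\varepsilon\quad\Longrightarrow\quad\|\nabla\psi_1(x)-\nabla\psi_1(y)\|\le\frac{\delta\varepsilon}{2}. \tag{10}$$

*Then $\tau$ passes the test* (2) *at every $u$ with $r(u)\ge\varepsilon$. In particular, the linesearch stops at every such $u$, and $c(u)\ge\tau$.*

*Proof* Put $z=T_\tau u$ and $s=\|z-u\|/(\tau\varepsilon)$. By (4), $s\ge1$. Cut the segment from $u$ to $z$ into $\lceil s\rceil\le2s$ equal pieces. Each has length at most $\tau\varepsilon$, so (10) gives

$$\tau\|\nabla\psi_1(z)-\nabla\psi_1(u)\|\le\tau\cdot2s\cdot\frac{\delta\varepsilon}{2}=\delta\|z-u\|. \qquad\square$$

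The following is the main theorem of [16], together with the fact that the algorithm is well defined.

**Theorem 4.2** *Assume* (B1), (B2), (C1) *and* (C2), *and let $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,1/2]$. Then the linesearch stops at every point of $\mathcal H$. For all $x_0,x_1\in\mathcal H$, the sequence generated by Algorithm 2 converges weakly to a point of $\Omega$.*

*Proof* If $r(u)>0$, the linesearch stops at $u$ by Lemma 4.1. If $r(u)=0$, then $u\in\Omega$ by Lemma 2.2 applied to a constant sequence. In that event $T_\sigma u=u$ by (F2), and $\sigma$ passes the test.

Next let $t=c(u)$, $z=T_tu$ and $p\in\Omega$. Multiplying (6) by $t$ and using (2), we get $\langle u-z,z-p\rangle\ge-\delta\|u-z\|^2$. Therefore

$$\|u-p\|^2=\|u-z\|^2+2\langle u-z,z-p\rangle+\|z-p\|^2\ge(1-2\delta)\|u-z\|^2+\|z-p\|^2.$$

So $c(u)$ is safe at $u$ for every $u$, which gives condition (a) of Proposition 3.1. Lemma 4.1 gives condition (b), and the proposition applies. $\square$

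**Remark 4.3** The statement of [16, Theorem 4.2] does not repeat the restriction $\delta<1/2$ from [3], but its proof uses $1-2\delta\ge0$. Some restriction is necessary. Take $\mathcal H=\mathbb R$, $\psi_1(x)=x^2/2$, $\psi_2=0$, $\sigma=\delta=4$, $\beta_n=1/2$ and $\alpha_n=\gamma_n=\theta_n=0$. The first trial stepsize always passes, and $x_{n+1}=-x_n$.

**Remark 4.4** The termination lemma [3, Lemma 3.1] is stated for points of $\operatorname{dom}\psi_2$, whereas $u_n$, $v_n$ and $y_n$ may lie outside this set. The proof above needs no such distinction. Termination outside the domain is obtained by a different argument in [1, Proposition 3.3], for a related primal–dual linesearch.

## 5 Application in image restoration problems

An image $x\in\mathbb R^N$ can be estimated from a blurred, noisy observation $y\in\mathbb R^M$ by solving (1) with

$$\psi_1(x)=\frac1q\|Ax-y\|_q^q,\qquad\psi_2(x)=\lambda\|x\|_1,$$

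where $A\in\mathbb R^{M\times N}$, $\lambda>0$ and $1<q\le2$. The case $q=2$ is the LASSO model tested numerically in [16].

The objective is continuous and coercive, so (B1) holds. Put $\nu=q-1$. The scalar function $s\mapsto|s|^\nu\operatorname{sign}s$ is Hölder continuous with exponent $\nu$. Hence there is $K>0$ with

$$\|\nabla\psi_1(x)-\nabla\psi_1(x')\|\le K\|x-x'\|^\nu\quad\text{for all }x,x'\in\mathbb R^N,$$

and (B2) holds. With parameters as in Theorem 4.2, Algorithm 2 therefore converges to a minimizer.

Lemma 4.1 is explicit in this setting. Condition (10) holds as soon as $K(\tau\varepsilon)^\nu\le\delta\varepsilon/2$, so

$$r(u)\ge\varepsilon\quad\Longrightarrow\quad c(u)\ge\min\Bigl\{\sigma,\ \theta\Bigl(\frac{\delta}{2K}\Bigr)^{1/\nu}\varepsilon^{(1-\nu)/\nu}\Bigr\}.$$

For $q=2$ the bound is independent of $\varepsilon$, as expected for a Lipschitz gradient.

## 6 Conclusions

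When the gradient is uniformly continuous, the linesearch stepsizes are bounded below wherever the residual is bounded below. This follows from subdividing a single segment, and it is all that the usual Fejér-type argument requires. Both convergence theorems of [16] then follow from one criterion, with no analysis of rejected steps and with weak lower semicontinuity in place of the demiclosedness principles used there.

## References

1. Atenas, F., Briceño-Arias, L., Guerrero, P., Roldán, F.: Primal-dual line search for splitting algorithms beyond Lipschitz continuity. arXiv:2611.37894 (2026)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
3. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward–backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209–1238 (2016). Numbering as in arXiv:1501.02501
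4. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, Vol. 1. Am. Math. Soc., Providence (2000)
5. Combettes, P.L., Wajs, V.R.: Signal recovery by proximal forward–backward splitting. Multiscale Model. Simul. **4**, 1168–1200 (2005)
6. Hanjing, A., Suantai, S.: A fast image restoration algorithm based on a fixed point and optimization method. Mathematics **8**, 378 (2020)
7. Huang, Y., Dong, Y.: New properties of forward–backward splitting and a practical proximal-descent algorithm. Appl. Math. Comput. **237**, 60–68 (2014)
8. Johnstone, P.R., Eckstein, J.: Projective splitting with forward steps only requires continuity. Optim. Lett. **14**, 229–247 (2020). Numbering as in arXiv:1809.07180
9. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
10. Muñoz García, F., Roldán, F.: Forward-reflected-backward algorithm with linesearch. arXiv:2607.20113 (2026)
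11. Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
12. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
13. Phuengrattana, W., Suantai, S.: On the rate of convergence of Mann, Ishikawa, Noor and SP-iterations for continuous functions on an arbitrary interval. J. Comput. Appl. Math. **235**, 3006–3014 (2011)
14. Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. **27**, 2153–2181 (2017)
15. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
16. Yatakoat, P., Suantai, S., Hanjing, A.: On some accelerated optimization algorithms based on fixed point and linesearch techniques for convex minimization problems with applications. Adv. Contin. Discrete Models (2022). https://doi.org/10.1186/s13662-022-03698-5
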